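\documentclass[11pt]{article}
\usepackage[a4paper,margin=25mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite,booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}
\renewcommand{\thesection}{\Roman{section}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\F}{\mathbb F}
\DeclareMathOperator{\lcm}{lcm}

\title{Minimum Extension Degrees for Reed--Solomon Codes:\\
A Short Proof of the Quadratic Transition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $3\le k<d<n$ and $s=d-k+1$. Consider the least $\ell$ for which
some $(n,k)$ Reed--Solomon code over $\F_{q^\ell}$ has $\F_q$-linear
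repair at the cut-set bound for every coordinate and every set of
$d$ helpers. Li proved that, for $0<\varepsilon<1$ and $d$ large in
terms of $\varepsilon$ alone, this degree equals $sQ_s(n)$ when
$n\le(1-\varepsilon)d^2$ and is smaller when $n\ge(1+\varepsilon)d^2$.
Here $Q_s(n)$ is the least product of $n$ pairwise coprime integers
that are all at least $s$. We give a short proof of this theorem
with the same uniformity. The main step is a transversal inequality,
proved by choosing a random point of a smallest set. It replaces the
weighted covering inequality of Hu and Zhang and the theorem of
Stehl\'ik on which that inequality rests. One double count then
replaces the subset averaging and the three cases of the original
argument. Beyond elementary algebra, we use only the
Guruswami--Wootters description of linear repair and the prime
number theorem.
\end{abstract}

\section{Introduction}\label{sec:intro}

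\subsection{Cut-Set Repair of Reed--Solomon Codes}

Suppose that the $n$ symbols of a $k$-dimensional Reed--Solomon (RS)
code over $\F_{q^\ell}$ are kept on separate nodes, and that one of
them is to be rebuilt from $d$ others. By the cut-set bound of
Dimakis et al.~\cite{DGW}, these $d$ helpers have to transmit at least
$d\ell/s$ symbols of $\F_q$, where $s=d-k+1$. Equality is possible only
in large fields. For a prime power $q$ and integers $3\le k<d<n$,
write $L_q(n,k,d)$ for the least $\ell$ at which some such code
attains the bound, by $\F_q$-linear repair, for all choices of the
failed node and the $d$ helpers.

Two arithmetic quantities govern this degree. The first is
\[
 Q_s(m)=\min\{a_1\cdots a_m:
 a_1,\ldots,a_m\ge s\text{ are pairwise coprime integers}\},
\]
with $Q_s(0)=1$. For the second, let $(a_i)_{i\in I}$ be a finite tuple
of positive integers, and put $a_J=\lcm_{j\in J}a_j$ for
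$J\subseteq I$. For $1\le D<|I|$, the tuple is
\emph{$(D,s)$-feasible} if
\begin{equation}\label{eq:feasible}
 a_{J\cup\{i\}}\ge s\,a_J
 \qquad(J\subset I,\ |J|=D,\ i\in I\setminus J).
\end{equation}
The least value of $a_I$ over $(d,s)$-feasible $n$-tuples is denoted
by $\Delta_s(n,d)$.

\subsection{Previous Results and Related Work}

Guruswami and Wootters~\cite{GW} described linear repair schemes by
spaces of polynomials. Tamo, Ye, and Barg~\cite{TYB} used this
description to build RS codes that meet the cut-set bound, and Qiu,
Fang, Xia, and Fu~\cite{QFFX} freed their construction from a
congruence condition. The formula $L_q(n,k,d)=sQ_s(n)$ was obtained
by Li~\cite{Li} for $n\le2d-2$ and by Fang, Qiu, Xia, and
Fu~\cite{FQXF} for $4(n+1)\le d(d+2)$. The latter authors also showed,
using affine planes, that the formula fails for long codes. The main
theorem of the revised version of~\cite{Li} places the first failure
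at $n=(1+o(1))d^2$. The proof given there is the only earlier one
known to us.

That theorem contains a problem of extremal set theory. A family of
nonempty sets is \emph{$d$-cover-free} if no member lies in the union
of at most $d$ others. Such a family with $n$ members on $n-1$ points
forces $L_q(n,k,d)<sQ_s(n)$; see Section~\ref{sec:small}. Any proof of
the transition therefore shows that $n\ge(1-o(1))d^2$ for these
families. This was conjectured by Erd\H{o}s, Frankl, and
F\"uredi~\cite{EFF} in 1985 and proved in 2026 by Huang and
Liu~\cite{HL}. Hu and Zhang~\cite{HZ} then obtained the strong form of
the conjecture from a weighted covering inequality. Both papers use
Stehl\'ik's structure theorem for critical hypergraphs~\cite{St}, and
Li's proof takes the inequality of Hu and Zhang as an input.

\subsection{Our Results}

We prove the following statement, which is \cite[Theorem~16]{Li},
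without assuming any of these combinatorial results.

\begin{theorem}\label{thm:main}
Let $0<\varepsilon<1$. There is a number $d_0(\varepsilon)$, depending
on $\varepsilon$ only, such that for every prime power $q$ and all
integers $3\le k<d<n$ with $d\ge d_0(\varepsilon)$,
\begin{align}
 n\le(1-\varepsilon)d^2&\quad\Longrightarrow\quad
 L_q(n,k,d)=s\Delta_s(n,d)=sQ_s(n),\label{eq:lower}\\
 n\ge(1+\varepsilon)d^2&\quad\Longrightarrow\quad
 L_q(n,k,d)<sQ_s(n).\label{eq:upper}
\end{align}
\end{theorem}

The framework comes from~\cite{Li,FQXF}. Cross ratios turn a code into
a feasible tuple, and the part of its least common multiple that is
shared between entries is compared with the growth of $Q_s$. Our
contribution lies mainly in the lower bound on this shared part.

\begin{enumerate}
\item \emph{A direct transversal inequality.}
If at least $R\ge1$ points are needed to meet all members of a finite
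family $\mathcal F$ of nonempty sets, then every finite set $Z$ satisfies
\[
 \sum_{C\in\mathcal F}\frac1{1+|C\cap Z|}\ge\frac{R^2}{R+|Z|}.
\]
The proof is a short induction on $R$. The inequality of Hu and Zhang
is a limiting case, so it too receives a proof without Stehl\'ik's
theorem.

\item \emph{One double count.}
With these weights, the total contribution of a prime is at most its
exponent and at most a harmonic sum. This yields one inequality
that serves in all three cases of the proof in~\cite{Li}.
\end{enumerate}

The remaining steps are also proved in full.
Table~\ref{tab:compare} lists the principal differences.

\begin{table}[ht]
\centering\small
\caption{The two proofs of Theorem~\ref{thm:main}.}
\label{tab:compare}
\begin{tabular}{p{0.21\linewidth}p{0.41\linewidth}p{0.28\linewidth}}
\toprule
Step & In~\cite{Li} & Here\\
\midrule
Repair subspace & Splitting-subspace criterion of~\cite{AR}
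 & Explicit formula \eqref{eq:U}\\[3pt]
Transversal bound & Stehl\'ik's theorem, then \cite[Lemma~2.2]{HZ},
 then a truncated version (Lemma~20)
 & Lemma~\ref{lem:transversal}\\[3pt]
Cost of a prime & Average over auxiliary $h$-subsets, with two choices
 of $h$ (Theorem~21, Corollary~22)
 & A harmonic sum\\[3pt]
Final comparison & Three cases, one using \cite[Lemma~8]{FQXF}
 & Inequality \eqref{eq:master}, used twice\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Organization of the Paper}

Section~\ref{sec:prelim} fixes notation.
Section~\ref{sec:construction} passes from tuples to codes, and
Section~\ref{sec:field} passes from codes to tuples.
Section~\ref{sec:quadratic} contains the new counting argument and
the proof of \eqref{eq:lower}. Section~\ref{sec:small} proves
\eqref{eq:upper}, and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:prelim}

We recall the repair criterion and record some elementary facts about
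cross ratios and least common multiples. From now on $3\le k<d<n$, so
that $2\le s\le d-2$ and $n\ge5$. We put $K=\F_q$ and $F=\F_{q^\ell}$.
The degree over $K$ of a compositum of finite extensions is the least
common multiple of their degrees. The letter $p$ denotes a prime,
$v_p$ is the $p$-adic valuation, logarithms are natural, and all
implied constants are absolute.

\subsection{Reed--Solomon Codes and Repair}

The RS code on an $n$-set $A\subseteq F$ consists of the words
$(f(x))_{x\in A}$ with $f\in F[X]_{<k}$, the subscript bounding the
degree. A \emph{repair instance} $(c,H)$ consists of a target $c\in A$
and a $d$-set $H\subseteq A\setminus\{c\}$. In a linear scheme each
$x\in H$ sends the image of $f(x)$ under a $K$-linear map, and these
images must determine $f(c)$. The maps may depend on $(c,H)$, and the
bandwidth is the sum of their ranks. For $\mathcal P\subseteq F[X]$
let $\mathcal P(x)=\{g(x):g\in\mathcal P\}$. Applied to the code
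punctured to $H\cup\{c\}$, the criterion of Guruswami and Wootters
reads as follows.

\begin{proposition}[{\cite[Theorem~4]{GW}}]\label{prop:GW}
The least bandwidth of a linear scheme for $(c,H)$ is the minimum of
$\sum_{x\in H}\dim_K\mathcal P(x)$ over the $\ell$-dimensional
$K$-subspaces $\mathcal P\subseteq F[X]_{<s}$ with $\mathcal P(c)=F$.
\end{proposition}

A member of $\mathcal P$ is determined by $s$ of its values, so any $s$
of the numbers $\dim_K\mathcal P(x)$ add up to at least $\ell$. By
averaging, the bandwidth is at least $d\ell/s$, with equality exactly
when all these sums equal $\ell$. Since $s<d$, this means that every
term is $\ell/s$. We call $(c,H)$ \emph{optimal} if the bandwidth
$d\ell/s$ is attained. Thus $(c,H)$ is optimal if and only if $\ell=sb$
for an integer $b$ and some $K$-subspace
$\mathcal P\subseteq F[X]_{<s}$ satisfies
\begin{equation}\label{eq:optimal}
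 \dim_K\mathcal P=sb,\qquad \mathcal P(c)=F,\qquad
 \dim_K\mathcal P(x)=b\quad(x\in H).
\end{equation}

\subsection{Cross-Ratio Fields}

The cross ratio of distinct $u,v,w,x\in F$ is
\[
 \chi(u,v,w,x)=\frac{(x-u)(w-v)}{(x-v)(w-u)}.
\]
For $C\subseteq F$ with $|C|\ge3$, let $T(C)$ be the field generated over
$K$ by all cross ratios of points of $C$, and let $t_C=[T(C):K]$.
For any distinct $u,v,w\in C$,
\begin{equation}\label{eq:anchors}
 T(C)=K\bigl(\chi(u,v,w,x):x\in C\setminus\{u,v,w\}\bigr).
\end{equation}
To see this, call the right side $E$. The fractional linear map
$\chi(u,v,w,\cdot)$ preserves cross ratios and carries $C$ into
$E\cup\{\infty\}$, where every cross ratio of distinct points lies in $E$.

\subsection{Singleton Factors and Coprime Products}

Let $(a_i)_{i\in I}$ be a tuple of positive integers with $|I|\ge2$.
As in~\cite{Li}, its \emph{singleton factors} and its \emph{residual} are
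\[
 \sigma_i=\frac{a_I}{a_{I\setminus\{i\}}},\qquad
 M=\frac{a_I}{\prod_{i\in I}\sigma_i}.
\]
Fix $p$, and let $e$ be the second largest of the numbers $v_p(a_i)$,
counted with multiplicity. Then $v_p(\sigma_i)=\max\{v_p(a_i)-e,0\}$,
which is positive for at most one $i$, and $v_p(M)=e$. Hence the
$\sigma_i$ are pairwise coprime, $M$ is an integer, and the numbers
$m_i=\gcd(a_i,M)$ satisfy
\begin{equation}\label{eq:residual}
 a_i=\sigma_im_i,\qquad
 v_p(m_j)=v_p(M)\ \text{ for at least two indices }j.
\end{equation}

The next lemma is a form of \cite[Lemma~9]{Li}.

\begin{lemma}\label{lem:Q}
Let $r_1<r_2<\cdots$ be the primes that are at least $s$. For $m\ge1$,
\[
 Q_s(m-1)<Q_s(m)\le r_m\,Q_s(m-1).
\]
\end{lemma}

\begin{proof}
For the first inequality, drop an entry of a minimizing $m$-tuple.
For the second, note that $Q_s(m-1)\le r_1\cdots r_{m-1}$. One of
$r_1,\ldots,r_m$ therefore does not divide $Q_s(m-1)$, and it can be
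appended to a minimizing $(m-1)$-tuple.
\end{proof}

\section{An Explicit Construction from Feasible Tuples}
\label{sec:construction}

The bound in this section is due to~\cite{Li,FQXF}. Following
\cite{TYB}, one needs a subspace $U$ over the field of the helpers with
$F=U\oplus cU\oplus\cdots\oplus c^{s-1}U$. Earlier proofs take $U$
from~\cite{QFFX} or~\cite{AR}. We write it down using Frobenius powers,
as in a Moore matrix.

\begin{proposition}\label{prop:exist}
For every prime power $q$ and all $3\le k<d<n$,
\[
 L_q(n,k,d)\le s\Delta_s(n,d)\le sQ_s(n).
\]
\end{proposition}

\begin{proof}
Pairwise coprime integers that are at least $s$ form a feasible tuple,
which gives the second inequality. For the first, take a
$(d,s)$-feasible $n$-tuple $(a_i)$ with least common multiple $b$.
Put $F_0=\F_{q^b}$ and $F=\F_{q^{sb}}$, and pick $\alpha_i\in F_0$ of
degree $a_i$ over $K$. By \eqref{eq:feasible}, each $\alpha_i$ has
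degree at least $s$ over the extension of $K$ generated by any $d$ of
the others. In particular the $\alpha_i$ are distinct. Let $A$ be the
set they form.

Fix an instance $(c,H)$, let $E=K(H)\subseteq F_0$, and let $\psi$ be
the automorphism $y\mapsto y^{|E|}$ of $F_0$. Choose a basis
$\beta_0,\ldots,\beta_{s-1}$ of $F$ over $F_0$, and define
\begin{equation}\label{eq:U}
 \Psi(y)=\sum_{i=0}^{s-1}\psi^i(y)\beta_i,\qquad U=\Psi(F_0).
\end{equation}
The map $\Psi$ is injective and $E$-linear, so $U$ is an $E$-space with
$\dim_KU=b$. Let $\mathcal P$ consist of the polynomials in $F[X]_{<s}$
with coefficients in $U$. Then $\dim_K\mathcal P=sb$, and
$\mathcal P(x)=U$ for $x\in H$.

Suppose that $\sum_{j<s}\Psi(y_j)c^j=0$. Taking the coefficient of
$\beta_i$ and applying $\psi^{-i}$ shows that $\sum_{j<s}y_jX^j$
vanishes at $\psi^{-i}(c)$ for $0\le i<s$. These $s$ points are distinct
because $[E(c):E]\ge s$, so every $y_j$ is zero. Evaluation at $c$ is
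thus injective on $\mathcal P$. Hence $\mathcal P(c)=F$, and
\eqref{eq:optimal} holds.
\end{proof}

\section{Field Constraints from Optimal Repair}\label{sec:field}

We now go in the opposite direction, at the price of three points.
The following lemma is \cite[Lemma~10]{Li} and
\cite[Propositions~1 and~2]{FQXF}, and the alignment of helper spaces
behind it goes back to~\cite{TYB}. We shorten the proof by letting the
interpolation set vary.

\begin{lemma}\label{lem:field}
If $(c,H)$ is optimal, then $t_H\mid\ell/s$ and
$t_{H\cup\{c\}}\ge s\,t_H$.
\end{lemma}

\begin{proof}
Take $\mathcal P$ as in \eqref{eq:optimal}, fix distinct $u,v,w\in H$,
and put $U=\mathcal P(w)$. For an $s$-set $Y$ with
$\{u,v\}\subseteq Y\subseteq H\setminus\{w\}$, let
\[
 g_y(X)=\prod_{y'\in Y\setminus\{y\}}\frac{X-y'}{w-y'}\qquad(y\in Y).
\]
The members of $\mathcal P$ that vanish on $Y\setminus\{y\}$ form a space
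of dimension at least $sb-(s-1)b=b$. Each such $f$ equals $f(w)g_y$, so
this space lies in $Ug_y$ and must be all of it. The $g_y$ are
linearly independent over $F$, whence
$\mathcal P=\bigoplus_{y\in Y}Ug_y$. For $x\in F\setminus(Y\cup\{w\})$
we therefore have
\begin{equation}\label{eq:align}
 \mathcal P(x)=\sum_{y\in Y}g_y(x)U,\qquad
 \frac{g_y(x)}{g_u(x)}=\chi(u,y,w,x)\quad(y\in Y\setminus\{u\}),
\end{equation}
and every summand has dimension $b$.

Given $x\in H\setminus\{u,v,w\}$, we can choose $Y$ to avoid $x$, since
$s\le d-2$. The sum in \eqref{eq:align} then has dimension $b$, so its
summands coincide and $\chi(u,v,w,x)U=U$. By \eqref{eq:anchors}, $U$ is a
vector space over $T(H)$. Thus $t_H\mid b$.

For $x=c$ and any $Y$, the sum has dimension $sb$ and is direct. As $U$ is
a nonzero $T(H)$-space, the $s$ elements $g_y(c)/g_u(c)$ are linearly
independent over $T(H)$. By \eqref{eq:align} they lie in $T(H\cup\{c\})$.
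\end{proof}

The tuple below is that of \cite[Lemma~18]{Li}, except that the three
reference points are arbitrary.

\begin{corollary}\label{cor:tuple}
Suppose that every repair instance of the code on $A$ is optimal, and put
$S_x=t_A/t_{A\setminus\{x\}}$ for $x\in A$. Then $t_A\mid\ell/s$, and the
$S_x$ are pairwise coprime divisors of $t_A$. For every three-element
set $B\subset A$, the tuple
\[
 a_x=t_{B\cup\{x\}}\qquad(x\in A\setminus B)
\]
is $(d-3,s)$-feasible, with least common multiple $t_A$ and singleton
factors $\sigma_x=S_x$.
\end{corollary}

\begin{proof}
Any four points of $A$ lie in a helper set, so Lemma~\ref{lem:field}
puts all cross ratios in $\F_{q^{\ell/s}}$. Thus $t_A\mid\ell/s$.
By \eqref{eq:anchors}, $a_J=t_{B\cup J}$ for $J\subseteq A\setminus B$.
This identifies the least common multiple and the singleton factors,
and feasibility is Lemma~\ref{lem:field} with $H=B\cup J$. Finally, any
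two points of $A$ lie outside some $B$, because $n\ge5$. Their numbers
$S_x$ are singleton factors of one tuple and hence coprime.
\end{proof}

\section{Equality below the Quadratic Scale}\label{sec:quadratic}

A code of extension degree less than $sQ_s(n)$ yields a tuple with a
singleton factor below $s$. We show that such factors force a large
residual, too large to fit under $Q_s(n)$ when
$n\le(1-\varepsilon)d^2$ and $d$ is large.

\subsection{A Transversal Inequality}

Families of sets may have repeated members. The transversal number
$\tau(\mathcal F)$ is the least size of a set that meets every member of
$\mathcal F$. The weights in the next lemma, and the idea of removing a
smallest member first, are reminiscent of the Caro--Wei bound for
independent sets~\cite{Caro,Wei}.

\begin{lemma}\label{lem:transversal}
Let $R\ge1$ be an integer, and let $\mathcal F$ be a finite family of
nonempty sets with $\tau(\mathcal F)\ge R$. For every finite set $Z$,
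\begin{equation}\label{eq:transversal}
 \sum_{C\in\mathcal F}\frac1{1+|C\cap Z|}\ge\frac{R^2}{R+|Z|}.
\end{equation}
\end{lemma}

\begin{proof}
We use induction on $R$. For $R=1$ the family is nonempty and any one
term suffices. Let $R\ge2$, and choose $C_0\in\mathcal F$ for which
$a=|C_0\cap Z|$ is smallest. Put $Z'=Z\setminus C_0$. Let $x$ be a
uniformly random point of $C_0\cap Z$, or any fixed point of $C_0$ if
$a=0$.

Consider a member $C$, and put $j=|C\cap C_0\cap Z|$. We have
$\Pr(x\in C)\ge j/(1+|C\cap Z|)$. This is trivial if $j=0$, and otherwise
the probability is $j/a$ with $a\le|C\cap Z|$. Since
$|C\cap Z'|=|C\cap Z|-j$, it follows that
\begin{equation}\label{eq:survive}
 \frac{\Pr(x\notin C)}{1+|C\cap Z'|}\le\frac1{1+|C\cap Z|}.
\end{equation}

For every outcome $x$, the members that miss $x$ have transversal number
at least $R-1$, and $C_0$ is not among them. Apply the induction
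hypothesis to these members and the set $Z'$, and take expectations.
With \eqref{eq:survive} this gives
\begin{align*}
 \sum_{C\in\mathcal F}\frac1{1+|C\cap Z|}
 &\ge\frac1{1+a}
   +\mathbb E\sum_{C\in\mathcal F:\,x\notin C}\frac1{1+|C\cap Z'|}\\
 &\ge\frac1{1+a}+\frac{(R-1)^2}{R-1+|Z|-a}
 \ge\frac{R^2}{R+|Z|},
\end{align*}
the last step being the Cauchy--Schwarz inequality.
\end{proof}

\begin{remark}
In dual form, \cite[Lemma~2.2]{HZ} says that
$\tau(\mathcal F)^2\le\sum_{C\in\mathcal F}1/\mu(C)$ whenever $\mu$ is a
probability measure on a finite set and $\mathcal F$ is a nonempty finite
family of sets of positive measure. To deduce it, replace each point $y$
by $1+\lfloor N\mu(y)\rfloor$ copies, which leaves $\tau$ unchanged. Let
$Z$ be the set of all copies, multiply \eqref{eq:transversal} by $N$, and
let $N\to\infty$.
\end{remark}

\subsection{The Cost of Small Singleton Factors}

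The following bound takes the place of \cite[Theorem~21]{Li}. As in that
theorem, small and large primes are estimated separately.

\begin{proposition}\label{prop:cost}
Let $(a_i)_{i\in I}$ be a $(D,s)$-feasible tuple with residual $M$, and
suppose that $Z=\{i\in I:\sigma_i<s\}$ has $z\ge1$ elements. For every
real $\xi>1$,
\begin{equation}\label{eq:cost}
 \frac{z(D+1)^2}{z+D}\le\xi(1+\log z)+\frac{\log M}{\log\xi}.
\end{equation}
\end{proposition}

\begin{proof}
Recall that $m_i=\gcd(a_i,M)$. Fix $i\in Z$, and for each prime
$p\mid m_i$ put
\[
 C_p=\{j\in I\setminus\{i\}:v_p(m_j)\ge v_p(m_i)\}.
\]
These sets are nonempty by \eqref{eq:residual}. If a $D$-set
$J\subseteq I\setminus\{i\}$ met all of them, then $m_i\mid a_J$. As
$a_i=\sigma_im_i$, we would get $a_{J\cup\{i\}}\le\sigma_ia_J<sa_J$,
contradicting \eqref{eq:feasible}. Since $|I|>D$, any smaller transversal
could be enlarged to such a $J$. The transversal number is therefore at
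least $D+1$, and Lemma~\ref{lem:transversal} for the set $Z\setminus\{i\}$
gives
\begin{equation}\label{eq:row}
 \sum_{p\mid m_i}\frac1{N_p(i)}\ge\frac{(D+1)^2}{z+D},
 \qquad N_p(i)=|\{j\in Z:v_p(m_j)\ge v_p(m_i)\}|.
\end{equation}

Add these inequalities over $i\in Z$. A prime $p$ contributes
\[
 \theta_p=\sum_{i\in Z:\,p\mid m_i}\frac1{N_p(i)},
\]
and we bound this in two ways. Indices with a common value of $v_p(m_i)$
contribute at most $1$ together, and the possible values are
$1,\ldots,v_p(M)$. Hence $\theta_p\le v_p(M)$. Next, list $Z$ in
nonincreasing order of $v_p(m_i)$. The $h$th index has $N_p(i)\ge h$, so
$\theta_p\le\sum_{h\le z}1/h\le1+\log z$. Consequently
\[
 \frac{z(D+1)^2}{z+D}\le\sum_p\theta_p
 \le\sum_{p\le\xi}(1+\log z)+\sum_{p>\xi}v_p(M)
 \le\xi(1+\log z)+\frac{\log M}{\log\xi}.\qedhere
\]
\end{proof}

\subsection{Completion of the Lower Bound}

\begin{proof}[Proof of \eqref{eq:lower}]
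Suppose that $n\le d^2$ and $L_q(n,k,d)<sQ_s(n)$. By
Proposition~\ref{prop:exist}, it is enough to show that
$n\ge(1-o(1))d^2$ as $d\to\infty$, with an error depending only on $d$.

Take a code of minimum extension degree, with evaluation set $A$. By
Corollary~\ref{cor:tuple}, $\prod_{x\in A}S_x\le t_A<Q_s(n)$. The $S_x$ are
pairwise coprime, so $S_c<s$ for some $c\in A$. Choose any three-element
set $B\subseteq A\setminus\{c\}$, and let $M$ and $z$ refer to the tuple
that the corollary attaches to $B$. Then $1\le z\le n-3$.

Exactly $n-3-z$ singleton factors are at least $s$. Together with
Lemma~\ref{lem:Q}, this gives
\[
 M\,Q_s(n-3-z)\le t_A<Q_s(n)\le r_n^{\,z+3}\,Q_s(n-3-z).
\]
Thus $\log M\le(z+3)\log r_n$. Insert this in \eqref{eq:cost} with
$D=d-3$, divide by $z$, and use $z\le d^2$. For every $\xi>1$ we obtain
\begin{equation}\label{eq:master}
 \frac{(d-2)^2}{z+d}\le\frac{\xi(1+2\log d)}{z}
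 +\Bigl(1+\frac3z\Bigr)\frac{\log r_n}{\log\xi}.
\end{equation}
The prime $r_n$ is among the first $n+s\le d^2+d$ primes, so
$r_n=O(d^2\log d)$ by the prime number theorem. Hence
$\log r_n\le2\log d+O(\log\log d)$.

First take $\xi=2$. The right side of \eqref{eq:master} is $O(\log d)$, so
$1/z=O(d^{-2}\log d)$ for large $d$. Now take $\xi=d^2/(\log d)^3$. The first
term on the right is $O(1/\log d)$, and the second is at most
$1+O(\log\log d/\log d)$. Therefore
\[
 n\ge z\ge\Bigl(1-O\Bigl(\frac{\log\log d}{\log d}\Bigr)\Bigr)d^2.
\]
All constants are absolute, as required.
\end{proof}

\section{Strict Improvement above the Quadratic Scale}\label{sec:small}

It remains to construct better codes of large length. We use the
affine-plane family of~\cite{EFF}, which was applied to this problem in
\cite[Proposition~5]{FQXF}. Saving one coprime factor is enough.

\begin{proof}[Proof of \eqref{eq:upper}]
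Let $r$ be the least prime above $d$. The prime number theorem gives
$r=(1+o(1))d$, so $n\ge(1+\varepsilon)d^2$ implies $n\ge r^2+1$ once $d$ is
large in terms of $\varepsilon$. Let $V$ consist of the plane $\F_r^2$ and
$n-1-r^2$ further points. Take $r^2+1$ of the $r^2+r$ lines of the plane,
and the singletons of the further points. This gives $n$ subsets
$B_1,\ldots,B_n$ of the $(n-1)$-set $V$. They form a $d$-cover-free family:
$d$ other members cover at most $d<r$ points of a line, and each singleton
is disjoint from all other members.

Label the points $v\in V$ by pairwise coprime integers $b_v\ge s$ with
product $Q_s(n-1)$, and put $a_i=\prod_{v\in B_i}b_v$. If $|J|=d$ and
$i\notin J$, some $v\in B_i$ lies in no $B_j$ with $j\in J$, and then $b_v$
divides $a_{J\cup\{i\}}/a_J$. So the tuple is $(d,s)$-feasible, and its
least common multiple divides $Q_s(n-1)$. By Proposition~\ref{prop:exist}
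and Lemma~\ref{lem:Q},
\[
 L_q(n,k,d)\le sQ_s(n-1)<sQ_s(n).\qedhere
\]
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\section{Conclusion}\label{sec:conclusion}

After the passage from codes to tuples, the lower side of the quadratic
transition needs one induction (Lemma~\ref{lem:transversal}) and one
double count (Proposition~\ref{prop:cost}). We have not revisited the
other results of~\cite{Li}, such as the formula for $n\le2d-2$ at small
$d$, the coordinate counts for $d=n-1$, and the linearization of nonlinear
repair.

Our argument loses three points in Corollary~\ref{cor:tuple} and a factor
$1-O(\log\log d/\log d)$ in the treatment of small primes. It therefore
does not decide the exact first length at which the formula $sQ_s(n)$
fails, nor the conjecture of~\cite{FQXF} that
$L_q(n,k,d)=s\Delta_s(n,d)$ for all $3\le k<d<n$.

\end{document}
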